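\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\rul}{\leftarrow}
\newcommand{\FD}{\mathcal{D}}
\newcommand{\FC}{\mathcal{C}}
\newcommand{\FE}{\mathcal{E}}
\newcommand{\df}{\mathit{def}}
\newcommand{\lfp}{\mathit{lfp}}
\newcommand{\gfp}{\mathit{gfp}}
\newcommand{\DL}{\mathit{DL}}
\newcommand{\lfd}[1]{\left\lfloor\begin{array}{l}#1\end{array}\right\rfloor}
\newcommand{\gfd}[1]{\left\lceil\begin{array}{l}#1\end{array}\right\rceil}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\title{FO(FD) on Finite Domains: A Short Proof for a\\ Repaired Reduction to Difference Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
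Hou, De Cat and Denecker state that level mappings reduce satisfiability of FO(FD) over a given finite domain to difference logic. We show that their constraints, as published, are unsound. We repair them without adding variables and prove the repaired reduction correct for arbitrary nesting of least and greatest fixpoints. The proof consists of one induction and one argument about a cycle, and needs neither games nor lexicographic orders. We also give a short proof of their correspondence between FO(ID) definitions and fixpoint definitions, which concerns the models in which each auxiliary predicate is the complement of the original one.
\end{abstract}

\section{Introduction}

Rules are a convenient way to write recursive definitions, and classical logic is a convenient way to write constraints. The logic FO(ID)~\cite{DT08} offers both. Its relative FO(FD), introduced by Hou, De Cat and Denecker~\cite{HDD10}, lets each set of rules be read as a least or a greatest fixpoint and lets such sets be nested. The main computational claim of that paper, its Theorem~4.7, is that models over a finite domain can be found with a solver for difference logic. Every defined atom receives an integer \emph{level} for each definition that encloses it, and inequalities between levels are meant to exclude circular justifications. The theorem is stated there without proof.

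As published, the theorem is false. Apart from an apparent misprint, the constraints allow two nested definitions to justify the same atom by different disjuncts of its rule. An unsatisfiable theory with three rules then has a satisfiable translation (Example~\ref{ex:counter}). The remedy, familiar from encodings of parity games~\cite{Lange05,HKLN12}, is to demand one disjunct that passes all comparisons. With this repair we prove the whole conclusion of the theorem, for every finite domain and with no restriction on nesting (Theorem~\ref{thm:main}). We also deduce that the original constraints, with the misprint removed, are correct when no definition lies inside another of the same kind.

Our aim is a short proof. The usual route to such a result translates fixpoints into a parity game and certifies a positional strategy by lexicographically ordered signatures. To obtain levels, these must still be converted into numbers that can be compared one definition at a time. We work on the rules directly, in two steps.
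\begin{enumerate}
\item \emph{The intended model has levels.} In each round of a least fixpoint iteration, the new atoms take the levels supplied by the subdefinitions, raised by a constant that exceeds all levels used so far.
\item \emph{No other interpretation of the defined atoms has levels.} A disagreement between two solutions of the constraints can be followed around a cycle, along which some level would decrease.
\end{enumerate}
The second step does not mention fixpoints. The only outside result we use is the Knaster--Tarski theorem.

Section~\ref{sec:fd} recalls FO(FD). Section~\ref{sec:id} proves the other theorem of~\cite{HDD10}, on the translation from FO(ID); nothing later depends on it. The reduction and its proof are in Section~\ref{sec:sat}. Section~\ref{sec:con} compares the proof with earlier work.

\section{FO(FD): Nested fixpoint definitions}\label{sec:fd}

\subsection{Syntax}

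A \emph{rule} has the form $\forall\bar x\,(P(\bar x)\rul\varphi_P[\bar x])$, where the \emph{body} $\varphi_P$ is a first-order formula. We write $\supset$ for material implication.

\begin{definition}[\cite{HDD10}]\label{def:fd}
A \emph{fixpoint definition} $\FD$ is a finite expression consisting of rules, called \emph{local}, and of further fixpoint definitions, called its \emph{subdefinitions}. It is marked either as a least fixpoint definition (LFD), written $\lfloor\cdots\rfloor$, or as a greatest fixpoint definition (GFD), written $\lceil\cdots\rceil$. A predicate is \emph{defined} in $\FD$ if it heads a rule at any depth of $\FD$. All other symbols are \emph{open}. We require that
\begin{enumerate}
\item each defined predicate heads exactly one rule;
\item defined predicates occur only positively in bodies;
\item a predicate defined in one subdefinition does not occur in another.
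\end{enumerate}
\end{definition}

The \emph{blocks} of $\FD$ are $\FD$ itself and the definitions nested in it at any depth. An \emph{FO(FD) theory} is a set of first-order sentences and fixpoint definitions.

\subsection{Semantics}

Fix a domain and the meaning of the function symbols. An \emph{atom} is an expression $h=P(\bar a)$, where $\bar a$ is a tuple of domain elements, and an interpretation is identified with its set of true atoms. If $P$ is defined, the body of $h$ is $\varphi_h=\varphi_P[\bar a]$, and $h$ is \emph{local} in the block in which the rule for $P$ is local. Let $\df(\FD)$ be the set of atoms of predicates defined in $\FD$. When $\FD$ is understood and $X\subseteq\df(\FD)$, we put $I[X]=(I\setminus\df(\FD))\cup X$.

The Knaster--Tarski theorem~\cite{Tarski55} says that a monotone operator $\Theta$ on the subsets of a set has a least and a greatest fixpoint, and that the least one is contained in every $X$ with $\Theta(X)\subseteq X$.

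\begin{definition}
By recursion on nesting, define an operator on the subsets of $\df(\FD)$ by
\[
\Theta^{\FD}_I(X)=\{h\text{ local in }\FD\mid I[X]\models\varphi_h\}\ \cup\ \bigcup_{\FC}S_{\FC}(I[X]),
\]
where $\FC$ ranges over the subdefinitions of $\FD$. The \emph{value} $S_{\FD}(I)$ is $\lfp(\Theta^\FD_I)$ for an LFD and $\gfp(\Theta^\FD_I)$ for a GFD. We write $I\models\FD$ if $I\cap\df(\FD)=S_\FD(I)$. A \emph{model} of a theory satisfies all its members.
\end{definition}

The value depends only on the open atoms. It exists because, by induction, $\Theta^\FD_I(X)$ is monotone in $X$ and in all open atoms that occur only positively, and least and greatest fixpoints inherit the latter monotonicity.

The operator of~\cite{HDD10} first updates the atoms of the subdefinitions and then applies the local rules, whereas $\Theta^\FD_I$ does both at once. For either operator, $X$ is a fixpoint exactly when neither update changes it. The two semantics therefore coincide.

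\subsection{PC(FD) and duality}

In the propositional fragment PC(FD), a definition has finitely many atoms, and we take its bodies to be built from literals by $\land$ and $\lor$. Empty conjunctions and disjunctions are allowed. The \emph{dual} $\FD^*$ is obtained by exchanging $\land$ with $\lor$ and LFDs with GFDs. If $I^c$ is the complement of $I$, then $I^c$ satisfies the dual of a body iff $I$ falsifies that body. Since complementation exchanges least and greatest fixpoints, induction on nesting gives $S_{\FD^*}(I^c)=\df(\FD)\setminus S_\FD(I)$. Hence
\begin{equation}\label{eq:dual}
I\models\FD\quad\text{iff}\quad I^c\models\FD^*.
\end{equation}

\section{From FO(ID) to FO(FD)}\label{sec:id}

In this section the domain may be infinite. A definition $D$ of FO(ID) is a finite set of rules, one per defined predicate, with no positivity requirement. Fix the open symbols. Let $A(X,Y)$ be the set of defined atoms whose bodies hold when positive occurrences of defined predicates are read in $X$ and negative ones in $Y$. The operator $s(Y)=\lfp(A(\cdot,Y))$ reverses inclusion. Put $L=\lfp(s\circ s)$ and $U=\gfp(s\circ s)$. An interpretation is a \emph{model} of $D$ if its set of true defined atoms equals both $L$ and $U$~\cite{VG93,DT08}. On the fixpoints of $s\circ s$, the map $s$ is an order-reversing involution, so $U=s(L)$.

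\begin{definition}[\cite{HDD10}]
Take a new predicate $P^\neg$ for each defined predicate $P$. Let $\overline\varphi$ be $\varphi$ with each negative occurrence of a defined $P$ changed to $\neg P^\neg$. With $P$ ranging over the defined predicates, put
\[
\Delta_D=\lfd{\forall\bar x\,(P(\bar x)\rul\overline{\varphi_P})\\[2pt]
\gfd{\forall\bar x\,(P^\neg(\bar x)\rul\overline{\neg\varphi_P})}}.
\]
\end{definition}

\begin{theorem}[Theorem 3.5 of~\cite{HDD10}]\label{thm:id}
Interpreting each $P^\neg$ as the complement of $P$ is a bijection from the models of $D$ onto those models of $\Delta_D$ in which each $P^\neg$ is the complement of $P$.
\end{theorem}

\begin{proof}
Describe the predicates $P$ and $P^\neg$ by a pair $(X,N)$ of sets of defined atoms of $D$, and take complements within these atoms. The inner GFD has operator $N\mapsto A(N^c,X)^c$, so its value is $s(X)^c$. The fixpoints of the operator of $\Delta_D$ are thus the pairs $(X,s(X)^c)$ with $X=A(X,s(X))$. The least is $(F,s(F)^c)$, where $F$ is the least fixpoint of the monotone map $X\mapsto A(X,s(X))$.

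From $L=s(s(L))$ we get $L=A(L,s(L))$, so $F\subseteq L$. From $F=A(F,s(F))$ we get $s(s(F))\subseteq F$, so $L\subseteq F$. The value of $\Delta_D$ is therefore $(L,U^c)$, and its components are complementary iff $L=U$.
\end{proof}

The restriction to complementary models is needed. The definition $D=\{p\rul\neg p\}$ has no model, while $\Delta_D$ has a model with $p$ and $p^\neg$ both false.

\section{Satisfiability over a finite domain}\label{sec:sat}

\emph{Difference logic} extends propositional logic with atoms $x+c<y$, where $x,y$ are integer variables and $c$ is an integer constant. In particular, it expresses $x>y$ and $x\geq y$. Fix an FO(FD) theory $T$ and a finite domain.

\subsection{Grounding}

As in~\cite{HDD10}, we may assume that $T$ has no function symbols. Each is replaced by an open predicate axiomatized as the graph of a function; rewriting $P(f(x))$ as $\exists y\,(F(x,y)\land P(y))$ preserves truth values and the polarity of $P$.

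Write one rule $h\rul\varphi_h$ for each defined atom. In all bodies and sentences, expand the quantifiers over the domain, evaluate equalities, and push negations to the atoms. This gives a PC(FD) theory $G(T)$. No formula has changed its truth value, so no operator has changed, and $G(T)$ has the same models as $T$.

We need no further normal form. In~\cite{HDD10}, bodies are also flattened into conjunctions or disjunctions of literals, and this is harmless. One step replaces a subformula $\psi$ of a body by a fresh atom $q$ and adds $q\rul\psi$ next to that rule. By induction outwards through the enclosing blocks, the new fixpoints are the old ones extended by giving $q$ the value of $\psi$. This extension preserves inclusion, since $\psi$ is positive in the defined atoms, so it preserves least and greatest fixpoints. Thus models extend uniquely, and all that follows applies to the flattened theory as well.

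\subsection{The reduction to difference logic}

\subsubsection{Level constraints}

Let $\FD$ be a propositional fixpoint definition. As in~\cite{HDD10}, there is an integer variable $l_\FE^h$ for each block $\FE$ and each $h\in\df(\FE)$. A \emph{level mapping} assigns values to these variables. For $h,d\in\df(\FE)$, the \emph{$\FE$-comparison} of $h$ with $d$ is
\[
l_\FE^h>l_\FE^d\quad\text{if $h$ is local in $\FE$},\qquad\qquad
l_\FE^h\geq l_\FE^d\quad\text{otherwise}.
\]
Let $h\succ_\FD d$ be the conjunction of the $\FE$-comparisons over all LFD blocks $\FE$ of $\FD$ that define both $h$ and $d$. Corresponding blocks of $\FD$ and $\FD^*$ share their variables, so $h\succ_{\FD^*}d$ is the same conjunction over the GFD blocks of $\FD$.

\begin{definition}\label{def:dl}
The theory $\DL(\FD)$ contains, for each $h\in\df(\FD)$, the formulas
\begin{align}
h&\supset\varphi_h\bigl[\,d:=d\land(h\succ_\FD d)\,\bigr],\label{eq:true}\\
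\neg h&\supset\neg\varphi_h\bigl[\,d:=d\lor\neg(h\succ_{\FD^*}d)\,\bigr],\label{eq:false}
\end{align}
where the substitution is made simultaneously for all $d\in\df(\FD)$. The theory $\DL(T)$ is $G(T)$ with each definition $\FD\in G(T)$ replaced by $\DL(\FD)$, using separate level variables for each.
\end{definition}

If blocks are nested at most $k$ deep, each occurrence of an atom in a body gives rise to at most $k$ comparisons. The translation is thus polynomial in the size of $G(T)$.

\subsubsection{The published constraints}

The reduction of~\cite{HDD10} treats the blocks separately. It contains the completion, that is, all formulas $h\equiv\varphi_h$. It sets $l_\FE^h=0$ for false atoms of an LFD $\FE$ and for true atoms of a GFD $\FE$. Finally, it has one constraint for each block $\FE$ and each $h\in\df(\FE)$, given by formulas (5)--(8) of that paper.

Its formula (6) contains a disjunct $\bigvee d$, and its formula (8) a disjunct $\bigvee\neg d$, taken over the defined body atoms. These make both formulas consequences of the completion, and we regard them as a misprint. Once they are deleted, the constraint for $\FE$ and $h$ is equivalent, given the completion, to our \eqref{eq:true} if $\FE$ is an LFD and to our \eqref{eq:false} if $\FE$ is a GFD, \emph{with only the $\FE$-comparisons kept}. This is still too weak.

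\begin{example}\label{ex:counter}
Let $T$ consist of the sentence $a$ and the definition
\[
\FD=\lfd{a\rul b\\ \gfd{b\rul c\\ \lfd{c\rul a\lor c}}}.
\]
Call the innermost block $\FE$. If $a$ is false, then $\FE$ makes $c$ false, and so $b$ is false. The empty set is therefore a fixpoint of the outer operator, and $T$ has no model.

Now make $a,b,c$ true, put $l_\FD^a=1$, and let all other levels be $0$. The completion holds, as do the constraints for $a$ and $b$ and those of the GFD. The constraint for $c$ in $\FD$ is met by the disjunct $c$, since $l_\FD^c\geq l_\FD^c$. The constraint for $c$ in $\FE$ is met by the disjunct $a$, which is true and open in $\FE$. So the published translation is satisfiable, with or without the misprint.

Formula~\eqref{eq:true} rejects both disjuncts. Using $c$ requires $l_\FE^c>l_\FE^c$, and using $a$ leads to $l_\FD^c\geq l_\FD^a>l_\FD^b\geq l_\FD^c$.
\end{example}

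\subsubsection{Correctness}

Say that a level mapping \emph{justifies} $X\subseteq\df(\FD)$ \emph{at} $I$ if, under that mapping,
\[
I[\{d\in X\mid h\succ_\FD d\}]\models\varphi_h\qquad\text{for every }h\in X.
\]
The formulas~\eqref{eq:true} say that $I\cap\df(\FD)$ is justified at $I$. The formulas~\eqref{eq:false} say the same about $\FD^*$ and $I^c$.

\begin{lemma}[Existence]\label{lem:exist}
For every propositional fixpoint definition $\FD$ and every $I$, some level mapping with values in $\mathbb N$ justifies $S_\FD(I)$ at $I$.
\end{lemma}

\begin{proof}
We use induction on nesting and write $\Theta=\Theta_I^\FD$. Given $X\subseteq\df(\FD)$, choose for each subdefinition $\FC$ a mapping that justifies $S_\FC(I[X])$ at $I[X]$. These mappings have disjoint variables. Combine them into one mapping $m$, with $m_\FD^h=0$ for all $h$. Then each $h\in\Theta(X)$ has a set $B_h\subseteq\df(\FD)$ with $I[B_h]\models\varphi_h$, every member $d$ of which satisfies one of the following:
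\begin{itemize}
\item[(a)] $d\in X$, and no subdefinition defines both $h$ and $d$;
\item[(b)] $d\in\Theta(X)$, and $h\succ_\FD d$ under $m$.
\end{itemize}
Indeed, take $B_h=X$ if $h$ is local in $\FD$. If $h$ is defined in a subdefinition $\FC$, take
\[
B_h=(X\setminus\df(\FC))\cup\{d\in S_\FC(I[X])\mid h\succ_\FC d\text{ under }m\}.
\]

If $\FD$ is a GFD, take $X=S_\FD(I)$, so that $\Theta(X)=X$. In case (a), $h\succ_\FD d$ is the empty conjunction. Hence $m$ justifies $X$.

If $\FD$ is an LFD, the chain $\emptyset\subseteq\Theta(\emptyset)\subseteq\Theta^2(\emptyset)\subseteq\cdots$ reaches $S_\FD(I)$ in finitely many steps, and any mapping justifies $\emptyset$. Suppose that $l$ justifies a member $X$ of the chain. Take $m$ as above for this $X$, and let $N$ exceed all values of $l$. Reset
\[
l_\FE^h:=N+m_\FE^h\qquad\text{for all $h\in\Theta(X)\setminus X$ and all blocks $\FE$ defining $h$.}
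\]
The atoms of $X$ keep their levels and hence their justifications. Let $h\in\Theta(X)\setminus X$ and $d\in B_h$. If $d\in X$, every level of $h$ now exceeds every level of $d$. If $d\notin X$, then (b) holds, and both atoms carry their $m$-levels raised by the same $N$. In both cases $d\in\Theta(X)$ and $h\succ_\FD d$. So the new mapping justifies $\Theta(X)$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
Let $\FD$ be a propositional fixpoint definition, and let $I$ and $J$ agree outside $\df(\FD)$. If $(I,l)$ satisfies all formulas~\eqref{eq:true} and $(J,m)$ satisfies all formulas~\eqref{eq:false}, then $I\subseteq J$.
\end{lemma}

\begin{proof}
Suppose $h\in I\setminus J$. The substituted body in~\eqref{eq:true} is true in $(I,l)$, and the one in~\eqref{eq:false} is false in $(J,m)$. As $\varphi_h$ is positive in the defined atoms, it contains a defined atom $d$ whose first substitute is true and whose second is false. This means that
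\[
d\in I\setminus J,\qquad h\succ_\FD d\ \text{ under }l,\qquad h\succ_{\FD^*}d\ \text{ under }m.
\]
Repeat the step from $d$. Since $\df(\FD)$ is finite, we obtain a cycle of such steps.

Let $\FE$ be the innermost block that defines all atoms on the cycle. One of them is local in $\FE$, because by Definition~\ref{def:fd}(3) no step leads from one subdefinition of $\FE$ to another. Every step satisfies its $\FE$-comparison, under $l$ if $\FE$ is an LFD and under $m$ if it is a GFD. So the $\FE$-level never increases around the cycle and decreases at least once, which is impossible.
\end{proof}

\begin{theorem}[Theorem 4.7 of~\cite{HDD10}, repaired]\label{thm:main}
Let $T$ be an FO(FD) theory, fix a finite domain, and let $\DL(T)$ be as in Definition~\ref{def:dl}. An interpretation $I$ over this domain is a model of $T$ iff $(I,l)\models\DL(T)$ for some level mapping $l$. In particular, $T$ is satisfiable over the domain iff $\DL(T)$ is satisfiable, and forgetting the levels turns every model of $\DL(T)$ into a model of $T$.
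\end{theorem}

\begin{proof}
Different definitions in $G(T)$ share no level variables, so it suffices to treat one definition $\FD$.

Let $I\models\FD$. Lemma~\ref{lem:exist} gives levels for the LFD blocks that satisfy~\eqref{eq:true}. By~\eqref{eq:dual}, the same lemma applied to $\FD^*$ and $I^c$ gives levels for the GFD blocks that satisfy~\eqref{eq:false}. Together they satisfy $\DL(\FD)$.

Conversely, let $(I,l)\models\DL(\FD)$. The interpretation $M=I[S_\FD(I)]$ is a model of $\FD$, so $(M,m)\models\DL(\FD)$ for some $m$ by the first part. Two applications of Lemma~\ref{lem:compare} give $I\subseteq M\subseteq I$. Hence $I\models\FD$.
\end{proof}

\begin{corollary}\label{cor:orig}
Over a finite domain, every model of $T$ extends to a model of the translation published in~\cite{HDD10}. If the misprinted disjuncts are deleted, and no block in $T$ lies inside another block of the same kind, then conversely every model of that translation restricts to a model of $T$.
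\end{corollary}

\begin{proof}
By positivity, dropping comparisons weakens \eqref{eq:true} and \eqref{eq:false}. So these formulas imply the completion and the published constraint of each block. Their truth does not depend on the LFD levels of false atoms or the GFD levels of true atoms, which can therefore be set to $0$. This proves the first claim.

Under the hypothesis of the second claim, each atom is defined in at most one LFD block and at most one GFD block of a given definition. Each instance of \eqref{eq:true} or \eqref{eq:false} is then either half of a completion formula or, given the completion, the published constraint of a single block. So Theorem~\ref{thm:main} applies.
\end{proof}

The second claim covers the definitions $\Delta_D$ of Section~\ref{sec:id} and the fairness condition used in the experiments of~\cite{HDD10}.

\subsubsection{Optimization: omitting comparisons}

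Draw an edge from $h$ to each defined atom occurring in $\varphi_h$. As proposed in~\cite{HDD10}, comparisons between atoms in different strongly connected components of this graph may be omitted. Theorem~\ref{thm:main} remains true: the omission only weakens the formulas, and Lemma~\ref{lem:compare} uses comparisons only along a cycle.

\section{Conclusions and related work}\label{sec:con}

Over a finite domain, level mappings characterize the models of arbitrary FO(FD) theories, provided that the blocks enclosing an atom agree on its justification. We have not examined the optional ``stronger constraints'' of~\cite{HDD10}, or its corollary on expressive power over infinite structures.

Niemel\"a~\cite{Niemela08} and Janhunen et al.~\cite{JNS09} introduced the use of levels in difference logic for stable models. Lange~\cite{Lange05} and Heljanko et al.~\cite{HKLN12} encode parity games in propositional and difference logic, attaching all comparisons to one chosen edge. Definition~\ref{def:dl} adapts that idea to a tree of definitions and to both truth values, and we do not claim it as a new encoding technique. To derive Theorem~\ref{thm:main} from those encodings, one also needs the equivalence between nested fixpoints and parity games, and the existence of positional strategies~\cite{EJ91}.

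Ranking an atom by the stages at which it appears goes back to the signatures of Streett and Emerson~\cite{SE89}, which underlie Jurdzi\'nski's progress measures~\cite{Jur00}. Fijalkow~\cite{Fij18} gives a compact account for games. It first characterizes the winning regions as least and greatest fixpoints and then extracts lexicographically ordered signatures. Lemma~\ref{lem:exist} rests on the same idea of stages, but the shift by $N$ produces separately comparable levels at once, and there are no winning regions to characterize. The descent around a cycle in Lemma~\ref{lem:compare} is the standard one for progress measures. Setting two certificates against each other corresponds to the fact that the two players cannot both win, whose proof complexity is studied in~\cite{BPT14}. Here it lets soundness follow from existence, without a second induction over the fixpoints.

Hasuo et al.~\cite{HSC16} give a treatment without games for equation systems over arbitrary complete lattices; see also Baldan et al.~\cite{BKMP19}. That setting is more general than ours. The certificates of~\cite{HSC16} are families of approximants indexed by tuples of ordinals under truncated lexicographic orders, so a further conversion is needed to reach level constraints. Marynissen et al.~\cite{MHBD22} represent fixpoint definitions by nested justification systems, in which possibly infinite branches are evaluated. The proof above needs only finite sets of atoms and the integers that occur in the reduction itself.

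Finally, the proof of Theorem~\ref{thm:id} combines two known ideas: Van Gelder's alternating fixpoint~\cite{VG93} and the diagonal rule of fixpoint calculus (see~\cite{AN01}).

\end{document}
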